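# Weighted Martingale Posteriors for Discretely Observed Diffusions: Bayesian Inference without Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider score-based martingale posteriors for a smooth, uniformly elliptic diffusion observed at unit times. We modify the algorithm of Yao, Jasra and Jiang by learning the step-size from the scores and weighting finitely many runs by their predictive likelihoods. For data drawn from the Bayesian model, we prove that the output is, with high probability, close in total variation to the exact Bayesian posterior, simultaneously for all sample sizes. The number of runs does not depend on the sample size. The only assumption on long-time behaviour is a summability condition on the Fisher information. For bounded coefficients it is enough that the information grows like $n^a$ in every direction for some $a>1/2$, and the theorem is false for every $a<1/2$. Ergodicity, identifiability and asymptotic normality of the posterior are not required. For bounded coefficients we also give time discretized algorithms with the same guarantee. With additive noise and a Bayes risk of parametric order, $\mathcal O(\log^2k)$ bridges at the $k$th observation suffice.

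**Keywords**: Martingale Posteriors, Non-Ergodic Diffusions, Time-Uniform Approximation, Diffusion Bridges.

## 1 Introduction

Consider the diffusion
$$dX_t=\mu_\theta(X_t)dt+\sigma_\theta(X_t)dW_t,\qquad X_0=x_0\in\mathbb R^d,\tag{1.1}$$
where $\theta\in\mathbb R^{d_\theta}$ and $W$ is a $d$-dimensional Brownian motion. We observe $X_1,\dots,X_T$. Write $f_\theta(x'|x)$ for the transition density over unit time, $\pi$ for a prior density and $\Pi_T$ for the posterior.

Yao, Jasra and Jiang [25] propose to quantify uncertainty about $\theta$ with a martingale posterior [6, 11], in place of Markov chain Monte Carlo (MCMC). A score recursion passes once through the data and is then continued on simulated data. Their analysis compares the recursion with its own continuous-time version. It leaves open the question that matters for a replacement of MCMC, which is whether the output is close to $\Pi_T$.

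The usual link between such recursions and Bayesian inference is a common Gaussian limit. Bernstein–von Mises theorems for martingale posteriors with independent data are proved in [12, 24], and [1] establishes asymptotic normality in regression. Online versions for regular models are given in [18, 19], and posterior normality for stochastic processes goes back at least to [15]. For diffusions this route can be closed. A transient process may supply only finitely much information, and low frequency sampling can alias parameters, so that the posterior stays multimodal for ever.

In this article we compare the martingale and Bayesian constructions directly. Our results are as follows.

1. For smooth, uniformly elliptic coefficients, we bound the total variation distance between a weighted martingale posterior and $\Pi_T$, uniformly in $T$ and in probability under the Bayesian model. Under a summability condition on the information, finitely many runs make the bound as small as desired. The condition covers ergodic, null recurrent, transient and non-identifiable examples.
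2. For bounded coefficients the guarantee survives when $f_\theta$ is replaced by Monte Carlo estimates on Euler–Maruyama grids that are refined along the recursion. The target remains the posterior without discretization bias.
3. The exponent $1/2$ in the required growth of information cannot be lowered.

The ingredients of the algorithm are familiar. Its first phase is a Gaussian sum filter [2] for a static state, with online Newton steps [14] and prequential weights [7]. Its final Gaussian draw follows [12]. The contribution is the error analysis over an infinite horizon, in which nothing is assumed to forget its initial condition.

Section 2 reviews the existing method, and Section 3 gives the modified one. The results are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and the proofs are in Appendix A.

## 2 Review

### 2.1 The Score-Based Martingale Posterior

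Throughout, $\nabla$ is the gradient in $\theta$. The exact method of [25], which adapts [6], is
$$\theta_k=\theta_{k-1}+\gamma_k\nabla\log f_{\theta_{k-1}}(X_k|X_{k-1}),\qquad \sum_k\gamma_k=\infty,\quad\sum_k\gamma_k^2<\infty .$$
In the first phase, $k\le T$, the $X_k$ are observed. In the second they are sampled from $f_{\theta_{k-1}}(\cdot|X_{k-1})$. The iterates then form a martingale, whose limit is the output.

### 2.2 On Forgetting

The time-uniform bound of [25] assumes that two copies of the recursion, started at $\theta$ and $\theta'$, have means within $C\alpha_n|\theta-\theta'|$ after $n$ steps, where $\sum_n\alpha_n<\infty$. This cannot hold in the second phase. There both copies are martingales, so their means differ by exactly $\theta-\theta'$. A different argument is therefore needed.

### 2.3 Initializing the Process

It is remarked in [25] that one could regard the observed data as generated by the recursion itself, but that this is computationally prohibitive. That remark is our starting point. If $\theta_0$ takes finitely many values, then conditioning on the data only reweights these values. We will see that a fixed finite set serves for all $T$.

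## 3 Weighted Score-Based Martingales for Diffusions

### 3.1 Assumptions

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|P-Q\|_{\rm tv}=\sup_A|P(A)-Q(A)|$.

**(A1)** The coefficients are smooth in $(\theta,x)$, and $\Sigma_\theta=\sigma_\theta\sigma_\theta^\top\succeq c\,\mathrm{Id}$ for some $c>0$. The function $\sigma$ and its derivatives are bounded, as is every derivative of $\mu$ that involves $x$. For each multi-index $\alpha$, $\|\partial_\theta^\alpha\mu_\theta(x)\|\le C_\alpha(1+\|x\|)$.

We speak of the *bounded case* when each $\partial^\alpha_\theta\mu$, including $\mu$, is bounded. The bounds are uniform in $\theta$, which is natural when a bounded parameter range is smoothly parametrized by $\mathbb R^{d_\theta}$.

For a positive function $g$ of $\theta$ set
$$\Psi(g)=\|\nabla g/g\|^2+\|\nabla g/g\|^6+\|\nabla^2g/g\|^2 .$$
Let $v$ be a finite measurable function such that
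$$\sup_\theta\int\Psi(f_\theta(x'|x))f_\theta(x'|x)dx'\le v(x).$$
By Lemma A.2, $v$ can be taken to grow polynomially, and to be constant in the bounded case.

Let $\mathbb P$ be the Bayesian law, under which $\vartheta\sim\pi$ and $X$ solves (1.1) with parameter $\vartheta$. Let $\mathcal I_\theta(x)$ be the Fisher information matrix of $f_\theta(\cdot|x)$. For $\kappa>0$ define
$$\lambda_n=\lambda_{\min}\Big(\sum_{k=1}^n\mathcal I_\vartheta(X_{k-1})\Big),\qquad \Gamma_\kappa=\sum_{k\ge1}\frac{v(X_{k-1})}{(\kappa+\lambda_{k-1})^2}.$$

**(A2)** $\Gamma_1<\infty$, $\mathbb P$-almost surely.

For constant $v$, this is the condition $\sum\gamma_k^2<\infty$ for the step-sizes $\gamma_k=(1+\lambda_k)^{-1}$.

### 3.2 Exact Method

Choose $\kappa>0$, points $\theta_0^1,\dots,\theta_0^N$ and positive weights $\omega_0^i$ that sum to one. They should be chosen so that
$$\pi^N=\sum_{i=1}^N\omega_0^i\,\mathcal N(\theta_0^i,\kappa^{-1}\mathrm{Id})$$
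is close to $\pi$. Each of the $N$ runs starts with $J_0=\kappa\,\mathrm{Id}$ and uses the update
$$S_k=\nabla\log f_{\theta_{k-1}}(X_k|X_{k-1}),\qquad\theta_k=\theta_{k-1}+J_{k-1}^{-1}S_k,\qquad J_k=J_{k-1}+S_kS_k^\top .\tag{3.1}$$

In the first phase, for $k=1,\dots,T$, each run applies (3.1) to the observed data and sets
$$\omega_k^i=\omega^i_{k-1}f_{\theta^i_{k-1}}(X_k|X_{k-1}).$$

The second phase, of length $m$, is as follows.

1. Select one run with probability proportional to $\omega_T^i$.
2. For $k=T+1,\dots,T+m$, sample $X_k\sim f_{\theta_{k-1}}(\cdot|X_{k-1})$ and apply (3.1).
3. Output $\theta_{T+m}+J_{T+m}^{-1/2}Z$, where $Z$ is an independent standard Gaussian vector.

For $m=\infty$ the output is the limit of this expression, or $0$ if there is no limit. If $J_n^{-1}\to0$, it is simply the limit of the martingale. We denote by $\Pi^N_{T,m}$ the law of the output given the first phase.

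### 3.3 Time Discretized Method

Let $f^l_\theta$ be the unit-time density of the Euler–Maruyama scheme with step $\Delta_l=2^{-l}$. We use two representations of the form
$$f^l_\theta(x'|x)=\int R^l_\theta(x,w,x')\,\mathbb W(dw).$$

**Forward scheme** [22]. Here $\mathbb W$ is the law of Brownian motion. Let $\xi$ be the state at time $1-\Delta_l$ of the Euler scheme started at $x$ and driven by $w$. Then
$$R^l_\theta=\mathcal N\big(x';\xi+\mu_\theta(\xi)\Delta_l,\Sigma_\theta(\xi)\Delta_l\big).$$

**Bridge scheme** [10, 23], for $\sigma_\theta$ that does not depend on $x$. Here $\mathbb W$ is the law of the standard Brownian bridge. Let $z_j=x+j\Delta_l(x'-x)+\sigma_\theta w_{j\Delta_l}$. Then $R_\theta^l=\mathcal N(x';x,\Sigma_\theta)e^{G_\theta}$, where
$$G_\theta=\sum_{j=0}^{\Delta_l^{-1}-1}\mu_\theta(z_j)^\top\Sigma_\theta^{-1}\big\{z_{j+1}-z_j-\tfrac12\mu_\theta(z_j)\Delta_l\big\}.$$

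Fix positive integers $l_k$ and $M_k$. At time $k$, in both the update and the weight, replace $f_\theta$ by
$$g_{\theta,k}(x',\mathbf w)=\frac1{M_k}\sum_{j=1}^{M_k}R^{l_k}_\theta(X_{k-1},w^j,x').\tag{3.2}$$

In the first phase *all runs share the same paths* $\mathbf w$. In the forward scheme these are independent draws from $\mathbb W$. In the bridge scheme one path, in a uniformly chosen position, is instead drawn from the law proportional to
$$R^{l_k}_{\bar\theta_{k-1}}(X_{k-1},w,X_k)\,\mathbb W(dw).$$
Here $\bar\theta_{k-1}$ is the coordinatewise median of the Gaussian mixture $\Pi^N_{k-1,0}$. A conditional draw of this kind is also used in [25].

In the second phase $(X_k,\mathbf w)$ is sampled from the probability measure $g_{\theta_{k-1},k}\,dx'\,\mathbb W^{\otimes M_k}(d\mathbf w)$. To do so, simulate one Euler path, record its end point and its $w$, and add $M_k-1$ independent draws from $\mathbb W$, in random order. The martingale property is therefore exact.

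Viewing (3.2) as a density on an extended space is the pseudo-marginal idea [3]. The sharing of paths is related to [8].

## 4 Theoretical Results

Set
$$\mathcal E=\sup_{T\ge0}\ \sup_{0\le m\le\infty}\|\Pi^N_{T,m}-\Pi_T\|_{\rm tv}.$$

**Theorem 4.1.** *Assume (A1) and use the exact method. There is a constant $C$, depending only on $d_\theta$, such that for all $t>0$ and $u\ge1/\kappa$,*
$$\mathbb P(\mathcal E>t)\le\frac Ct\Big\{\|\pi^N-\pi\|_{\rm tv}+\sqrt u+\mathbb P(\Gamma_\kappa>u)\Big\}.\tag{4.1}$$
*Assume also (A2), and let the $\theta_0^i$ be independent draws from $\pi$ with $\omega^i_0=1/N$. Then $\mathbb E[\mathcal E]\to0$ whenever $\kappa\to\infty$ and $N\kappa^{-d_\theta/2}\to\infty$.*

The supremum over $T$ is inside the probability. Thus a single pass through the data, storing $\mathcal O(Nd_\theta^2)$ numbers, tracks the posterior for ever. In particular, at any finite stopping time, credible sets have prior-averaged coverage within $\mathbb E[\mathcal E]$ of their nominal level.

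If $v$ is bounded and $\lambda_n\ge cn$, then $\Gamma_\kappa\le C/\kappa$ for $\kappa\geq1$, and the last two terms in (4.1) can be made $\mathcal O(\kappa^{-1/2})$. For $N=1$ there are no weights. The theorem then identifies the ordinary martingale posterior, up to this error, with the Bayesian posterior for the prior $\mathcal N(\theta_0,\kappa^{-1}\mathrm{Id})$.

For the next result let $\tilde\theta_k$ be any estimators based on $X_{1:k}$, and put $\rho_k=\mathbb E[1\wedge\|\tilde\theta_k-\vartheta\|^2]$. The algorithm does not use these estimators.

**Theorem 4.2.** *Assume (A1) in the bounded case, and let $u\ge\max\{1/\kappa,\sum_k\Delta_{l_k}^2\}$. Suppose that one of the following holds.*

*(F) The forward scheme is used, with $M_k\ge\Delta_{l_k}^{-(13d+14)}$.*

*(B) $\sigma_\theta$ does not depend on $x$, and the bridge scheme is used with $\sum_k\rho_{k-1}/M_k\le u$.*

*Then (4.1) holds for the time discretized method, with $v\equiv1$ in $\Gamma_\kappa$ and with $C$ depending only on the dimensions and the bounds in (A1).*

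Here $\Pi_T$ is still the posterior of the undiscretized diffusion. To have $u=\mathcal O(1/\kappa)$ one can take $\Delta_{l_k}^{-1}\asymp\sqrt{\kappa k}\log(k+1)$. In case (B), $M_k\asymp\kappa k\log^2(k+1)$ is always enough. If $\rho_k=\mathcal O(1/k)$, then $M_k\asymp\kappa\log^2(k+1)$ is enough. Case (F) covers state-dependent noise at polynomial cost, and its exponent has not been optimized.

In the bounded case, (A2) holds as soon as $\lambda_n$ grows like $n^a$ with $a>1/2$. This exponent is sharp.

**Theorem 4.3.** *For each $a\in(0,1/2)$ there are a diffusion satisfying (A1) in the bounded case, a prior and a constant $c>0$ with the following properties.*

1. *Almost surely $\liminf_n n^{-a}\lambda_n>0$.*
2. *If $G_T$ is any data-dependent mixture of at most $T^c$ Gaussian laws, then $\|G_T-\Pi_T\|_{\rm tv}\to1$ in probability.*

*In particular, taking $m=0$ shows that $\mathcal E=1$ almost surely for the exact method, for every $\kappa$ and $N$.*

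## 5 Examples

### 5.1 Recurrent Diffusions

Suppose that, for $\pi$-almost every $\theta$, the chain $(X_k)$ is Harris recurrent with invariant measure $\mathsf m_\theta$. Suppose also that $\mathsf m_\theta(v)<\infty$, that $\mathsf m_\theta(\mathcal I_\theta)$ is non-singular, and that $v$ is bounded or $\mathsf m_\theta$ is finite. Then (A2) holds.

Indeed, put $\Lambda_n=\sum_{k\le n}v(X_{k-1})$. Then $\Lambda_n\to\infty$ and $\Lambda_n/\Lambda_{n-1}\to1$. By the ratio ergodic theorem [20, Chapter 17], $\lambda_n/\Lambda_n$ has a positive limit. Finally, $\sum_n(\Lambda_n-\Lambda_{n-1})/(1+\Lambda_n)^2\le1$.

This covers the Ornstein–Uhlenbeck example of [25], with the rate ranging over a bounded interval in $(0,\infty)$. It also covers
$$dX_t=\begin{pmatrix}-1&-\phi\\ \phi&-1\end{pmatrix}X_t\,dt+dW_t,\qquad\phi=10\tanh\theta .$$
Here the likelihood depends on $\phi$ only through $(\cos\phi,\sin\phi)$. Under a positive continuous prior, several modes persist for all time.

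### 5.2 Local Perturbations of Brownian Motion

Assume (A1), with $\mu_\theta=0$ and $\sigma_\theta=\mathrm{Id}$ outside a fixed compact set. By Lemma A.2 we may take $v(x)=Ce^{-\|x\|^2/C}$.

For $d\le2$ the process is null recurrent. The transition density is bounded below at bounded distances, so $\mathsf m_\theta$ gives comparable masses to neighbouring unit balls. Hence it grows at most exponentially, and $\mathsf m_\theta(v)<\infty$. So (A2) holds whenever $\mathsf m_\theta(\mathcal I_\theta)$ is non-singular, however slowly the information grows.

For $d\ge3$ the process is transient, and $X_t-W_t$ is eventually constant. Hence $\sum_kv(X_k)<\infty$, and (A2) holds with no further condition. The total information is finite in this case.

## 6 Summary and Future Work

Under (A1) and (A2), a finite weighted family of score-based martingales reproduces the Bayesian posterior at all sample sizes at once.

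There are several limitations. The guarantees are averaged over the prior, so they do not cover every fixed parameter or a misspecified model. For a general prior, the number of runs that we require is exponential in $d_\theta$. Theorem 4.3 rules out $m=0$ below the threshold, but does not treat a long second phase. The Lotka–Volterra model of [25] does not satisfy (A1). Finally, it would be useful to extend case (B) to guided bridges with state-dependent noise.

## A Theoretical Exposition

### A.1 Notations and a General Result

We first prove a result for arbitrary dependent observations $Y_k$ in standard Borel spaces. For each $\theta$ and $k$ we are given two strictly positive conditional densities of $Y_k$ given $Y_{1:k-1}$, with respect to a $\sigma$-finite measure $\nu_k$:

- $p_{\theta,k}$, which generates the data and defines $\mathbb P$ and $\Pi_T$;
- $g_{\theta,k}$, which replaces $f_\theta$ in both phases of Section 3.2.

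Integrals and the norm $\|\cdot\|_2$ refer to $\nu_k$. Assume that $g_{\theta,k}$ is $C^2$ in $\theta$ and that
$$\sup_\theta\int\Psi(g_{\theta,k})g_{\theta,k}\le v_k,$$
where $v_k$ is a finite function of $Y_{1:k-1}$. Let $\mathcal I_{\theta,k}$ be the Fisher information of $g_{\theta,k}$, and define $\lambda_n$ and $\Gamma_\kappa$ from $\mathcal I_{\vartheta,k}$ and $v_k$. Put
$$e_k=\|\sqrt{p_{\vartheta,k}}-\sqrt{g_{\vartheta,k}}\|_2^2.$$

**Proposition A.1.** *The bound (4.1) holds for all $u\ge\max\{1/\kappa,\mathbb E\sum_ke_k\}$, with $C$ depending only on $d_\theta$.*

The proof shows that (3.1) is, up to third order terms, Bayes' rule for the linearized likelihood. The errors are then summed under the law of the algorithm, for which the parameter is exactly conditionally Gaussian. The use of Hellinger increments is in the spirit of [16], the determinant bound is of the type used in [17], and the last step is a quantitative form of merging [5].

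### A.2 Proof of Proposition A.1

We may assume $u\le1/100$. Constants $C$ depend only on $d_\theta$.

Write $s=\nabla\log g$. Since $\|s\|^4\le\|s\|^2+\|s\|^6$ and $\nabla^2\sqrt g=\sqrt g\,(\tfrac12\nabla^2g/g-\tfrac14ss^\top)$, we have for all $\theta$
$$\int\|s\|^4g_{\theta,k}\le v_k,\qquad\|\nabla^2\sqrt{g_{\theta,k}}\|_2\le\tfrac34\sqrt{v_k}.\tag{A.1}$$
Also $\int\|\nabla^2g_{\theta,k}\|\le\sqrt{v_k}$. A Taylor expansion of $\int g_{\theta,k}=1$ therefore gives $\int s\,g_{\theta,k}=0$.

**Step 1: two joint laws.** Let $q_n^i$ be the density of $\mathcal N(\theta_n^i,(J_n^i)^{-1})$. Under a new law $\mathbb Q$, draw an index $I$ with probabilities $\omega_0^i$, and then draw $Y_k\sim g_{\theta^I_{k-1},k}$ for all $k\ge1$. From now on we omit the superscript $I$.

Put $\vartheta_n=\theta_n+J_n^{-1/2}Z$ and $\mathscr F_T=\sigma(Y_{1:T})$. As $\mathbb Q(I=i|\mathscr F_T)\propto\omega_T^i$,
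$$\Pi^N_{T,m}=\mathbb Q(\vartheta_{T+m}\in\cdot\,|\mathscr F_T).$$

Extend $\mathbb P$ by setting $\mathbb P(I=i|\vartheta,Y_{1:\infty})=\omega_0^iq_0^i(\vartheta)/\pi^N(\vartheta)$, and let $\mathscr G_n=\sigma(I,\vartheta,Y_{1:n})$. Let $P_n$ be the $\mathbb P$-law of $(I,\vartheta,Y_{1:n})$, and let $Q_n$ be the $\mathbb Q$-law of $(I,\vartheta_n,Y_{1:n})$. The ratio $L_n$ of the density of $Q_n$ to that of $P_n$ satisfies
$$L_0=\frac{\pi^N(\vartheta)}{\pi(\vartheta)},\qquad\frac{L_k}{L_{k-1}}=\frac{g_{\theta_{k-1},k}(Y_k)}{p_{\vartheta,k}(Y_k)}\,\frac{q_k(\vartheta)}{q_{k-1}(\vartheta)}.$$
For every non-negative $\mathscr G_n$-measurable $F$,
$$\mathbb E[F;L_n\ge1/2]\le2Q_n(F).\tag{A.2}$$

**Step 2: one update.** Write $g=g_{\theta_{k-1},k}$, with score $s$, and $p=p_{\vartheta,k}$. Put $\delta_k=\vartheta-\theta_{k-1}$ and $\eta_k=v_k\|\delta_k\|^4$. Define the following functions of the next observation:
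$$a=\delta_k^\top s,\qquad b=s^\top J_{k-1}^{-1}s,\qquad c=|a|^3+|a|b+b^2.$$
By (3.1), with $a$ and $b$ evaluated at $Y_k$,
$$\log\frac{q_k(\vartheta)}{q_{k-1}(\vartheta)}=\tfrac12\log(1+b)-\tfrac12b+a-\tfrac12(a-b)^2\ge a-\tfrac12a^2-|a|b-b^2 .$$
For all real $a$ we have $(1+a)_+\le\exp(a-a^2/2+a^3/3)$. Set $\tilde g=(1+a)_+g$, $r_k=\sqrt{\tilde g/p}\,(Y_k)-1$ and $c_k=c(Y_k)$. Then
$$L_k/L_{k-1}\ge(1+r_k)^2e^{-c_k}.\tag{A.3}$$

Taylor's formula and (A.1) give $\|\sqrt{g_{\vartheta,k}}-\sqrt g(1+a/2)\|_2\le\frac38\sqrt{\eta_k}$. Moreover $|\sqrt{(1+a)_+}-1-a/2|\le a^2/2$ for all real $a$. Hence
$$h_k:=\mathbb E[r_k^2|\mathscr G_{k-1}]=\|\sqrt{\tilde g}-\sqrt p\|_2^2\le2\eta_k+2e_k.\tag{A.4}$$
Since $\int\tilde g\ge\int(1+a)g=1$, we also have
$$\mathbb E[r_k|\mathscr G_{k-1}]\ge-h_k/2.\tag{A.5}$$
Finally, $p\le2\tilde g+2(\sqrt p-\sqrt{\tilde g})^2$ and $(1+|a|)(c\wedge1)\le2c$. Therefore
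$$\mathbb E[c_k\wedge1|\mathscr G_{k-1}]\le2h_k+4\int cg.\tag{A.6}$$

**Step 3: stopping.** Define
$$K_n=\kappa\,\mathrm{Id}+\sum_{k\le n}\mathcal I_{\theta_{k-1},k},\qquad\beta_n=\lambda_{\min}(K_n),\qquad V_n=\sum_{k\le n}\frac{S_kS_k^\top-\mathcal I_{\theta_{k-1},k}}{\beta_{k-1}},$$
$$\tau_1=\inf\Big\{n\ge0:\sum_{k\le n+1}\frac{v_k}{\beta_{k-1}^2}>16u\ \text{ or }\ \|V_n\|>\tfrac14\Big\},\qquad\tau=\tau_1\wedge\inf\{n\ge0:L_n<\tfrac12\}.$$
The time $\tau_1$ is a stopping time for $\sigma(I,Y_{1:n})$, and
$$\sum_{k\le\tau_1}v_k/\beta_{k-1}^2\le16u.\tag{A.7}$$
Summation by parts gives $\|J_n-K_n\|\le2\beta_n\max_{k\le n}\|V_k\|$. Hence
$$J_{k-1}\succeq K_{k-1}/2\qquad\text{for }k\le\tau_1.\tag{A.8}$$
Under $\mathbb Q$, both $V_{n\wedge\tau_1}$ and $\theta_{n\wedge\tau_1}-\theta_0$ are martingales. Their second moments are at most $16u$ and $64u$ respectively. So $\theta_n$ converges $\mathbb Q$-almost surely on $\{\tau_1=\infty\}$, and
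$$\mathbb Q(\tau_1<\infty,\ \|V_{\tau_1}\|>1/4)\le256u.\tag{A.9}$$

**Step 4: summing the errors.** Under $Q_{k-1}$, conditionally on $(I,Y_{1:k-1})$, the vector $\delta_k$ has law $\mathcal N(0,J_{k-1}^{-1})$. In particular $a(y)$ has law $\mathcal N(0,b(y))$ for each fixed $y$. On $\{k\le\tau\}$ we have $L_{k-1}\ge1/2$. So (A.2), (A.7) and (A.8) give
$$\mathbb E\sum_{k\le\tau}\eta_k\le Cu,\qquad\mathbb E\sum_{k\le\tau}\int cg\le Cu+C\,\mathbb E_{\mathbb Q}\sum_{k\le\tau_1}\int b^{3/2}g.\tag{A.10}$$

We bound the last sum along each path. For $k\le\tau_1$,
$$t_k:=\mathrm{Tr}(K_{k-1}^{-1}\mathcal I_{\theta_{k-1},k})\le\sqrt{v_k}/\beta_{k-1}\le1.$$
Hence $t_k\le2\log(1+t_k)\le2\log(\det K_k/\det K_{k-1})$.

For $j\ge0$ let $B_j$ be the set of $k\le\tau_1$ with $2^j\kappa\le\beta_{k-1}<2^{j+1}\kappa$. For $k\in B_j$, (A.7) gives
$$\lambda_{\max}(K_k)\le\kappa+\sum_{i\le k}v_i\le\kappa(1+64\cdot4^ju\kappa).$$
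Put $x_j=2^ju\kappa$, and note that $x_j\ge2^j$. The determinant bound telescopes to $\sum_{B_j}t_k\le2d_\theta\log(1+64x_j^2)$. By Hölder's inequality and (A.8),
$$\sum_{B_j}\int b^{3/2}g\le\Big(\sum_{B_j}2t_k\Big)^{3/4}\Big(\sum_{B_j}\frac{8v_k}{\beta_{k-1}^3}\Big)^{1/4}\le C\sqrt u\,\frac{\log^{3/4}(1+64x_j^2)}{x_j^{1/4}}.$$
The sum over $j$ is at most $C\sqrt u$.

Now let $\mathcal M_n=\sum_{k\le n\wedge\tau}(r_k-\mathbb E[r_k|\mathscr G_{k-1}])$ and
$$D=(1-L_0)_++2\sup_n|\mathcal M_n|+\sum_{k\le\tau}\big(\eta_k+h_k+2r_k^2+c_k\wedge1\big).$$
By (A.4), (A.6), (A.10) and Doob's inequality,
$$\mathbb E[D]\le\|\pi^N-\pi\|_{\rm tv}+C\sqrt u.\tag{A.11}$$

**Step 5: stopping is unlikely.** Work on the event $\{D<1/2,\ \Gamma_\kappa\le u\}$, and take a finite $n\le\tau$. For $k\le n$ we have $|r_k|\le1/2$ and $c_k<1$. Using $\log(1+r)\ge r-r^2$ for $r\ge-1/2$, together with (A.3) and (A.5),
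$$L_n\ge L_0\exp\Big(2\mathcal M_n-\sum_{k\le n}(h_k+2r_k^2+c_k)\Big)\ge1-D>\tfrac12.\tag{A.12}$$

For a unit vector $z$, we have $(z^\top\mathcal I_{\theta,k}z)^{1/2}=2\|z^\top\nabla\sqrt{g_{\theta,k}}\|_2$. By (A.1) this is Lipschitz in $\theta$ with constant $\frac32\sqrt{v_k}$. Also $\sum_{k\le n}v_k\le u(\kappa+\lambda_n)^2$. Taking $z$ to be an eigenvector of $K_n$ for $\beta_n$, we obtain
$$\kappa+\lambda_n\le2\beta_n+5\sum_{k\le n}v_k\|\delta_k\|^2\le2\beta_n+5\Big(\sum_{k\le n}v_k\sum_{k\le n}\eta_k\Big)^{1/2}\le2\beta_n+\frac{\kappa+\lambda_n}2 .$$
Thus $\beta_n\ge(\kappa+\lambda_n)/4$ for every such $n$, and so $\sum_{k\le n+1}v_k/\beta_{k-1}^2\le16u$.

On our event, therefore, $\tau=n$ forces $\tau_1=n$, $\|V_n\|>1/4$ and $L_n\ge1/2$. By (A.2) and (A.9), these cases have total probability at most $512u$.

Let $U=D$ on $\{D<1/2,\ \Gamma_\kappa\le u,\ \tau=\infty\}$, and let $U=1$ otherwise. Then $L_n\ge1-U$ for all $n$, and $\mathbf 1\{\tau_1<\infty\}\le U$. By (A.11),
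$$\varepsilon:=\mathbb E[U]\le3\|\pi^N-\pi\|_{\rm tv}+C\sqrt u+\mathbb P(\Gamma_\kappa>u).$$

**Step 6: conditioning.** The laws $\mathbb Q$ and $\mathbb P$ are equivalent on $\mathscr F_T$. Let $\bar L_T=d\mathbb Q/d\mathbb P$ on this $\sigma$-field. For $x,y\ge0$ we have $(1-xy)_+\le(1-x)_++(1-y)_+$. So for $n\ge T$,
$$\|Q_n(\cdot|\mathscr F_T)-P_n(\cdot|\mathscr F_T)\|_{\rm tv}=\mathbb E[(1-L_n/\bar L_T)_+|\mathscr F_T]\le\xi_T,\tag{A.13}$$
where $\xi_T=\mathbb E[U|\mathscr F_T]+(1-1/\bar L_T)_+$. This covers every finite $m$.

For $m=\infty$, apply (A.13) to the events $\{\tau_1\le n\}$ to get $\mathbb Q(\tau_1<\infty|\mathscr F_T)\le2\xi_T$. On $\{\tau_1=\infty\}$ the sequence $\vartheta_n$ converges, because $\theta_n$ converges and $J_n^{-1}$ decreases. Hence every continuous $\varphi$ with values in $[0,1]$ satisfies $|\Pi^N_{T,\infty}(\varphi)-\Pi_T(\varphi)|\le3\xi_T$. Such functions determine the total variation distance, so $\mathcal E\le3\sup_T\xi_T$.

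It remains to bound $\sup_T\xi_T$. Doob's inequality gives $\mathbb P(\sup_T\mathbb E[U|\mathscr F_T]>t)\le\varepsilon/t$. Let $B$ be the event that $1-1/\bar L_T>t$ for some $T\le n$. Splitting $B$ at the first such $T$ gives $\mathbb P(B)\le(1-t)\mathbb Q(B)$. By (A.13) with $T=0$,
$$t\,\mathbb P(B)\le\mathbb Q(B)-\mathbb P(B)\le\varepsilon.$$
Letting $n\to\infty$ and combining the two bounds yields $\mathbb P(\mathcal E>t)\le12\varepsilon/t$. ∎

### A.3 Proof of Theorem 4.1

The next lemma uses the Malliavin representation of the score, as in [13], and a weak error argument of the type in [4].

**Lemma A.2.** *Under (A1), $f_\theta$ is positive and smooth in $\theta$, and $v$ can be taken to grow polynomially. In the bounded case, uniformly in $(\theta,x,l)$,*
$$\int\Psi(f_\theta)f_\theta\,dx'+\int\Psi(f^l_\theta)f^l_\theta\,dx'\le C,\qquad\Big\|\sqrt{f_\theta}-\sqrt{f_\theta^l}\Big\|_2\le C\Delta_l .$$
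*If, in addition, the coefficients do not depend on $\theta$ for $x$ outside a compact set, then one can take $v(x)=Ce^{-\|x\|^2/C}$.*

*Proof.* Positivity is standard under ellipticity. We use the integration by parts formula [21, Proposition 2.1.4]. It states that if $F$ and $G$ are smooth in the Malliavin sense, and the inverse of the Malliavin matrix $\gamma$ of $F$ has all moments, then
$$\mathbb E[G\,\partial^\beta\varphi(F)]=\mathbb E[H\varphi(F)]$$
for smooth $\varphi$ with bounded derivatives. Each moment of $H$ is bounded by a polynomial in moments of $\gamma^{-1}$ and Sobolev norms of $G$ and $DF$. By locality, $H=0$ almost surely on $\{G=0\}$.

Consider the bounded case, and write $\Delta=\Delta_l$. Let $\bar X$ be the continuously interpolated Euler scheme. Let $F_t$ be the value at time 1 of the process that follows $\bar X$ up to time $t$ and (1.1) afterwards. Thus $F_0$ has density $f_\theta$ and $F_1$ has density $f^l_\theta$. The Burkholder and Gronwall inequalities give uniform bounds on all Sobolev norms of $F_t-x$, of $\bar X_t-x$, of their $\theta$-derivatives and of the spatial derivatives of the flow.

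*Non-degeneracy.* The Malliavin matrix of $F_t$ satisfies $\gamma\succeq c\int_0^1\Phi_s\Phi_s^\top ds$. Here $\Phi_s$ is the Jacobian of the exact flow from time $s\vee t$ to time 1, multiplied by the Jacobians of the Euler steps that begin in $(s,t)$. By Jensen's inequality, for $0<h\le1$,
$$\|\gamma^{-1}\|\le Ch^{-2}\int_{1-h}^1\|\Phi_s^{-1}\|^2ds.$$
For $h=\Delta$ no Euler factor occurs. So every $L^q$ norm of $\gamma^{-1}$ is $\mathcal O(\Delta^{-1})$.

For small $\Delta$, let $\Omega_0$ be the event that all Brownian increments $\delta W$ used in the Euler part are below a small constant. Its complement has probability $\mathcal O(\Delta^q)$ for every $q$, so it contributes a bounded amount to the moments of $\gamma^{-1}$. On $\Omega_0$ we may replace the increments by their symmetric truncations, which are still centred. Each inverse Euler factor is then the identity, plus a centred term linear in $\delta W$, plus $\mathcal O(\Delta+\|\delta W\|^2)$. The Burkholder and Gronwall inequalities bound all moments of the products. Taking $h=1$ on $\Omega_0$ shows that the moments of $\gamma^{-1}$ are uniformly bounded.

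*Derivatives in $\theta$.* Let $F$ be $F_0$ or $F_1$. For $\alpha\neq0$, the chain rule expresses $\partial_\theta^\alpha\mathbb E\varphi(F)$ as a sum of terms $\mathbb E[G\,\partial^\beta\varphi(F)]$, where each $G$ is a product of $\theta$-derivatives of $F$. So it equals $\mathbb E[H_\alpha\varphi(F)]$, where $H_\alpha$ has uniformly bounded moments.

Further integrations by parts show that the $\theta$-derivatives of the characteristic function decay rapidly. Hence the density is smooth in $(\theta,x')$. Its $\alpha$th derivative in $\theta$, divided by the density, is $\mathbb E[H_\alpha|F=x']$. Jensen's inequality gives the first bound.

Under (A1) alone, the same argument applies to $F_0$, with Sobolev norms that grow polynomially in $x$. For the last claim of the lemma, each $G$, and hence $H_\alpha$, vanishes unless the path meets the compact set by time 1. That event has probability at most $Ce^{-\|x\|^2/C}$, and the Cauchy–Schwarz inequality gives the claim.

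*Discretization error.* Let $\varphi$ be smooth with compact support, and put $u_t(z)=\mathbb E[\varphi(X_1)|X_t=z]$. Let $\underline t$ be the last grid point before $t$, and let $c_\beta$ be the coefficients of the generator. Itô's formula gives
$$\frac d{dt}\mathbb E\varphi(F_t)=\sum_{1\le|\beta|\le2}\mathbb E\big[\{c_\beta(\bar X_{\underline t})-c_\beta(\bar X_t)\}\partial^\beta u_t(\bar X_t)\big].$$
The difference in braces equals $A(t-\underline t)+B^\top(W_t-W_{\underline t})$. Here $A$ and $B$ are smooth functions of $(\bar X_{\underline t},\bar X_t)$, bounded together with their derivatives. Gaussian integration by parts in $W_t-W_{\underline t}$ extracts a factor $t-\underline t$ from the second term too.

Express the derivatives of $u_t$ through the flow, and apply the Malliavin formula to $F_t$. This gives
$$\frac d{dt}\mathbb E\varphi(F_t)=\mathbb E[H_t\varphi(F_t)],\qquad\mathbb E[H_t^2]\le C\Delta^2.$$
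Thus the density $f^{(t)}$ of $F_t$ satisfies $f^{(t)}-f^{(0)}=\int_0^tf^{(s)}\psi_s\,ds$ in $L^1$, where $\psi_s(y)=\mathbb E[H_s|F_s=y]$. Apply the chain rule to $(f^{(t)}+\epsilon)^{1/2}$, use Minkowski's inequality and let $\epsilon\downarrow0$. The result is $\|\sqrt{f^{(1)}}-\sqrt{f^{(0)}}\|_2\le C\Delta$. ∎

*Proof of Theorem 4.1.* Apply Proposition A.1 with $Y_k=X_k$ and $p=g=f$. This gives (4.1).

Under (A2), dominated convergence gives $\Gamma_\kappa\to0$ almost surely as $\kappa\to\infty$. So there are $u_\kappa\ge1/\kappa$ with $u_\kappa\to0$ and $\mathbb P(\Gamma_\kappa>u_\kappa)\to0$. Also $\pi^N$ is a kernel density estimate with bandwidth $h=\kappa^{-1/2}$. For any density, such estimates converge in $L^1$, in probability, when $h\to0$ and $Nh^{d_\theta}\to\infty$ [9]. Apply (4.1) conditionally on the initial points, and use $\mathcal E\le1$. ∎

### A.4 Proof of Theorem 4.2

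We apply Proposition A.1 to $Y_k=(X_k,\mathbf w)$, with $\nu_k=dx'\otimes\mathbb W^{\otimes M_k}$ and with $g_{\theta,k}$ given by (3.2). Given the past and $X_k$, the paths in the first phase are drawn from a law that does not involve $\vartheta$. So the posterior given $Y_{1:T}$ is $\Pi_T$. We may assume that $u$ is small. We will show that
$$v_k\le C,\qquad\mathbb E\sum_ke_k\le Cu.\tag{A.14}$$

**Why (A.14) suffices.** By Lemma A.2 and (A.1), the function $\sqrt{f_\theta}-\sqrt{f^l_\theta}$ has $L^2$ norm $\mathcal O(\Delta_l)$, and its second $\theta$-derivative has norm $\mathcal O(1)$. A finite difference with step $\Delta_l^{1/2}$ shows that its first derivative has norm $\mathcal O(\Delta_l^{1/2})$. Moreover, the information of $g_{\theta,k}$ dominates that of its marginal $f^{l_k}_\theta$.

Write $\hat\lambda_n$ for the analogue of $\lambda_n$ computed from $g$. On $\{\Gamma_\kappa\le u\}$ we have $n\le u(\kappa+\lambda_n)^2$, and so
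$$\lambda_n\le2\hat\lambda_n+C\sum_{k\le n}\Delta_{l_k}\le2\hat\lambda_n+C\sqrt{nu}\le2\hat\lambda_n+Cu(\kappa+\lambda_n).$$
Hence $\kappa+\hat\lambda_n\ge(\kappa+\lambda_n)/4$ on this event. Proposition A.1, with $Cu$ in place of $u$, then gives the theorem.

In proving (A.14) we drop the index $k$ and write $E$ for integration over the paths. The pair $(\nabla g/g,\nabla^2g/g)$ is a weighted average of the corresponding pairs for the terms $R_j$ of (3.2). So Jensen's inequality gives
$$g\,\Psi(g)^q\le M^{-1}\sum_jR_j\Psi(R_j)^q,\qquad q\in\{1,2\}.\tag{A.15}$$

**Case (F).** Put $z=\Delta^{-1/2}(x'-\xi-\mu_\theta(\xi)\Delta)$ and $\Xi=1+\|\nabla\xi\|+\|\nabla^2\xi\|$. The moments of $\Xi$ are uniformly bounded. For $j\le2$,
$$R\le C\Delta^{-d/2}e^{-\|z\|^2/C},\qquad\|\nabla^jR\|/R\le C\Delta^{-j/2}(1+\|z\|)^{2j}\Xi^j .$$
Therefore $E\|\nabla^jR\|^2\le C\Delta^{-d-2}$ and $\int E[R\,\Psi(R)^2]dx'\le C\Delta^{-6}$.

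Let $\mathcal D=\sum_{j=0}^2\|\nabla^jg-\nabla^jf^l\|$. Each difference is an average of $M$ independent centred terms. So, for every $x'$,
$$E\mathcal D\le C\Delta^{-(d+2)/2}M^{-1/2}\le C\Delta^{6d+6}.$$
On $B=\{\mathcal D>f^l/2\}$ we have $g\le3\mathcal D$. Split the integral over $x'$ at $\|x'-x\|=\Delta^{-6}$, and use Markov's inequality for $f^l$ on the outer part. This gives
$$\int E[g\mathbf 1_B]dx'+\int E|g-f^l|dx'\le C\Delta^6 .$$
Off $B$ we have $g\Psi(g)\le Cf^l(1+\Psi(f^l))$, which has a bounded integral by Lemma A.2. On $B$, the Cauchy–Schwarz inequality and (A.15) bound the integral of $g\Psi(g)$ by $C\Delta^{-3}\Delta^3$. Thus $v_k\le C$.

Here $p_\theta=f_\theta$. So the last display and Lemma A.2 give $e_k\le C\Delta_{l_k}^2$, which proves (A.14).

**Case (B).** Put $y=x'-x$. We can write
$$G_\theta=\int_0^1\alpha_t^\top dw_t+\int_0^1\alpha'_t\,dt,$$
with adapted integrands satisfying $\|\alpha_t\|\le C$ and $|\alpha'_t|\le C(1+\|y\|)$. The first two $\theta$-derivatives of $G_\theta$ have the same form, with the bounds multiplied by $(1+\sup_t\|w_t\|)^2$.

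Now $dw_t=d\tilde w_t-w_t(1-t)^{-1}dt$ for a Brownian motion $\tilde w$. By Minkowski's inequality, $\int_0^1\|w_t\|(1-t)^{-1}dt$ has $L^q$ norm at most $C\sqrt q$. It follows that, for each $q\ge1$ and uniformly in $l$,
$$Ee^{q|G_\theta|}+E\|\nabla G_\theta\|^q+E\|\nabla^2G_\theta\|^q\le C_qe^{C_q\|y\|}.\tag{A.16}$$
The Gaussian factor in $R$ integrates the right-hand side. With (A.15), this gives $v_k\le C$.

Let $\varrho_\theta=e^{G_\theta}/Ee^{G_\theta}$, and let $\bar\varrho_\theta$ be its average over the $M$ paths. Then
$$g_\theta=f^l_\theta\,\bar\varrho_\theta,\qquad p_\theta=f_\theta\,\bar\varrho_{\bar\theta}.$$
By (A.16), the fourth moments of $\varrho_\theta$, $1/\varrho_\theta$ and $\nabla\varrho_\theta$ are at most $Ce^{C\|y\|}$. The difference $\varrho_\theta-\varrho_{\bar\theta}$ is centred. Hence
$$E\big(\sqrt{\bar\varrho_\theta}-\sqrt{\bar\varrho_{\bar\theta}}\big)^2\le\big\{E(\bar\varrho_\theta-\bar\varrho_{\bar\theta})^4\;E\bar\varrho_\theta^{-2}\big\}^{1/2}\le Ce^{C\|y\|}\,\frac{1\wedge\|\theta-\bar\theta\|^2}M .$$
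Integrating against $f^l_\theta$ and using Lemma A.2, we obtain
$$e_k\le C\Delta_{l_k}^2+C\,(1\wedge\|\vartheta-\bar\theta_{k-1}\|^2)/M_k.\tag{A.17}$$

It remains to control $\bar\theta_k$. For the purposes of the proof, modify the algorithm by setting $\bar\theta_k=\tilde\theta_k$ whenever $\|\Pi^N_{k,0}-\Pi_k\|_{\rm tv}>1/8$. Let $\mathcal V=\int(1\wedge\|\theta-\tilde\theta_k\|^2)\Pi_k(d\theta)$.

Suppose that no replacement is made and that $\mathcal V<1/4$. By Markov's inequality, $\Pi^N_{k,0}$ gives mass at least $5/8$ to the ball of radius $2\sqrt{\mathcal V}$ about $\tilde\theta_k$. So each coordinate of the median is within $2\sqrt{\mathcal V}$ of that of $\tilde\theta_k$. In all cases, therefore, $1\wedge\|\bar\theta_k-\tilde\theta_k\|^2\le4d_\theta\mathcal V$. Consequently
$$\mathbb E[1\wedge\|\vartheta-\bar\theta_k\|^2]\le(2+8d_\theta)\rho_k .$$
By (A.17), the modified algorithm satisfies (A.14), and hence (4.1).

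The two algorithms agree until the error first exceeds $1/8$. So they have the same value of $\mathbb P(\mathcal E>t)$ for $t\le1/8$. Larger values of $t$ follow by increasing $C$. ∎

### A.5 Proof of Theorem 4.3

Write $\theta=(\theta_1,\theta_2)$, and let $\pi$ be uniform on $[0,1]^2$. Put $\psi(\theta)=\theta_1+\theta_2^2$ and $\zeta(x)=(1+x^2)^{(a-1)/4}$. For $\theta\in[-1,2]^2$ and $X_0=0$, consider
$$dX^1_t=\psi(\theta)dt+dW^1_t,\qquad dX^2_t=dt+dW^2_t,\qquad dX^3_t=\theta_2\zeta(X^2_t)dt+dW^3_t .$$
Extend the drift to all $\theta$ by a smooth cut-off. Then (A1) holds in the bounded case.

**Information.** The first coordinate is independent of the other two. So
$$\mathcal I_\theta(x)=\nabla\psi\nabla\psi^\top+\mathrm{diag}(0,j_\theta(x)),$$
where $j_\theta$ is the information in $(X^2,X^3)$. The Cramér–Rao inequality for the increment of $X^3$ gives $j_\theta(X_k)\ge c\,\zeta(X_k^2)^2$. Since $X^2_k/k\to1$ and $\nabla\psi=(1,2\theta_2)^\top$, we obtain $\liminf_nn^{-a}\lambda_n>0$.

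**The posterior lies near a parabola.** Let $w=T^{-1/2}\log T$ and
$$B_T=\{\theta:|\psi(\theta)-X_T^1/T|\le w\}.$$
Then $\mathbb E[\Pi_T(B_T)]=\mathbb P(|W^1_T|\le Tw)\to1$.

**The posterior is spread along the parabola.** Fix $b\in(a/2,1/4)$ and put $\ell=T^{-b}\log T$. The map
$$\mathsf S_h(\theta)=\big(\theta_1+\theta_2^2-(\theta_2+h)^2,\ \theta_2+h\big)$$
preserves $\psi$ and Lebesgue measure. For small $h>0$ it changes $\pi$ by at most $Ch$ in total variation. Also $\mathbb E\int_0^T\zeta(X_t^2)^2dt\le CT^a$. By Girsanov's theorem and Pinsker's inequality, the laws of $(\mathsf S_h(\vartheta),X_{1:T})$ and $(\vartheta,X_{1:T})$ are within $ChT^{a/2}$ in total variation.

Let $\hat m$ be any statistic. The events $\{|\vartheta_2+3j\ell-\hat m|\le\ell\}$, for $j=1,\dots,n$, are disjoint. Averaging over $j$, with $n=\lceil(\ell T^{a/2})^{-1/2}\rceil$, gives for large $T$
$$\mathbb P(|\vartheta_2-\hat m|\le\ell)\le\frac1n+Cn\ell T^{a/2}\le C(\ell T^{a/2})^{1/2}.$$

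Remove from $B_T$ the strips $\{|\theta_2-\hat m_i|\le\ell\}$, where $\hat m_i$ is the mean of $\theta_2$ under the $i$th component of $G_T$. Call the remaining set $A_T$. If $0<c<(b-a/2)/2$, then $\mathbb E[\Pi_T(A_T)]\to1$.

**Every component misses $A_T$.** Let $s$ be the standard deviation of $\theta_2$ under a component. If $s\le T^{-b}$, the component has mass at most $2e^{-(\log T)^2/2}$ outside its own strip.

If $s>T^{-b}$, write $\theta_1=\alpha\theta_2+\xi$ with $\xi$ independent of $\theta_2$. Given $\xi$, the function $\psi$ is a monic quadratic in $\theta_2$. So membership of $B_T$ confines $\theta_2$ to a set of length at most $2\sqrt{2w}$. The component therefore gives $B_T$ mass at most $CT^{b-1/4}\sqrt{\log T}$.

Both bounds tend to zero and are uniform over the components. Hence $G_T(A_T)\to0$, which completes the proof. ∎
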